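\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof that Posterior Sampling is\\ Instance-Optimal for Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Jalal, Karmalkar, Dimakis
  and Price that posterior sampling from Gaussian measurements is
  nearly optimal for \emph{every} signal distribution, even if that
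  distribution is known only approximately in Wasserstein distance.
  Our upper bound is one application of Cauchy--Schwarz to Bayes'
  formula. It needs no hypothesis tests and no decomposition of the
  prior. Our lower bound applies the ordinary Fano inequality to the
  signals that an algorithm usually recovers, and is slightly
  stronger than the original.
\end{abstract}

\section{Introduction}

In compressed sensing, an unknown signal $x^* \in \R^n$ is observed
through $m \ll n$ noisy linear measurements
\[
  y = Ax^* + \xi, \qquad A \in \R^{m \times n}, \quad
  \xi \sim \cN(0, \tfrac{\sigma^2}{m} I_m),
\]
and the task is to find $\xhat$ with $\norm{x^* - \xhat} = O(\sigma)$.
Suppose that $x^*$ comes from a distribution $R$, of which we have a
model $P$. A natural estimator is then \emph{posterior sampling}:
treat $P$ as the prior, and draw $\xhat$ from $P(\cdot \mid A, y)$.

\citet{JKDP} proved that this estimator, run on Gaussian
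measurements, competes with every matrix and every algorithm, however
well they are tailored to $R$. Their proof is long. Its upper bound
splits the prior into a different mixture around each ball of a cover,
and its lower bound builds a new Fano inequality in three stages.

This raises the question of how much of that machinery the theorem
needs. We show that both constructions can be dropped.

\subsection{Contributions}

We prove the main theorem of \citet[Theorem~1.1]{JKDP}, with explicit
constants. As in their proof, $\norm{A}_\infty$ stands for the largest
$\ell_2$ norm of a row of $A$ (see Section~\ref{sec:lower}).

\begin{theorem}\label{thm:main}
  Let $R$ be a distribution on an $\ell_2$ ball of radius $r$, and let
  $a, \sigma > 0$, $\kappa \geq 0$, $\delta \in (0, 1/2)$ and
  $p \in [1, \infty]$. Assume that, for some $A \in \R^{m \times n}$
  and noise level $\sigma$, some algorithm recovers $x^* \sim R$ to
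  within $a\sigma$ with probability at least $1 - \delta$. Let $P$
  be $R$ itself, or any distribution with
  $\cW_p(R, P) \leq \kappa \sigma \delta^{1/p}$. Then, given
  \[
    m' \geq m \log\left(1 + \frac{m r^2 \norm{A}_\infty^2}{\sigma^2}\right)
    + 2 \log \frac{3}{\delta}
  \]
  Gaussian measurements of noise level $\sigma$, posterior sampling
  with prior $P$ achieves
  \[
    \norm{x^* - \xhat} \leq e^{6 + 2\kappa^2} (2a + 1 + \kappa)\, \sigma
    \quad \text{with probability at least } 1 - 5\delta .
  \]
\end{theorem}

Like \citet{JKDP}, we pass through their \emph{approximate covering
number} $\cov_{\eta, \delta}(R)$, the least number of closed balls of
radius $\eta$ whose union has $R$-mass at least $1 - \delta$. We give
new proofs of both bounds on it, each in its full generality.

\paragraph{Contribution 1: Upper bound from Bayes' formula.}
The posterior probability of a distant answer is a ratio $F/Z$. The
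mean of $F$ is at most the peak of a wide Gaussian density. The mean
of $1/Z$ over the likely observations is controlled by their volume.
Cauchy--Schwarz combines the two estimates into
Theorem~\ref{thm:upper}: with $m$ Gaussian measurements and a cover by
$N$ balls of radius $\eta$, the error is $O(N^{1/m}(\eta + \sigma))$.

\paragraph{Contribution 2: Lower bound from a packing.}
An algorithm that succeeds on average over $R$ succeeds at least half
the time on most individual signals. A separated set of such signals
is a code for a Gaussian channel, so it is small, and a maximal one is
a cover. This is Theorem~\ref{thm:lower}.

\medskip
The two bounds combine as follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Theorem~\ref{thm:lower} gives
  $\cov_{2a\sigma, 2\delta}(R) \leq 4 (1 + m r^2 \norm{A}_\infty^2 / \sigma^2)^m \leq e^{m'}$.
  Apply Theorem~\ref{thm:upper} with $(2a\sigma, 2\delta, m')$ in
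  place of $(\eta, \delta, m)$. Since $N^{1/m'} \leq e$, the error is
  as claimed, except with probability at most
  $4\delta + 3e^{-m'/2} \leq 5\delta$.
\end{proof}

\subsection{Related Work}

The closest work is \citet{JKDP}. Their upper bound (Theorem~3.4)
extracts components of $R$ and $P$ that are close in $\cW_\infty$
(Lemma~A.1), transfers the failure probability from one to the other
(Lemma~3.3), splits $P$ three ways around each center, bounds the
confusion between pieces by a total variation overlap (Lemma~3.1,
Claim~A.2), and bounds that overlap with a test (Lemma~3.2). We keep
their coupling of $R$ with $P$, and their idea of paying $e^{O(m)}$ to
shift a Gaussian density, which here takes one line. Their lower bound
(Theorem~4.1) rests on a Fano variant proved for uniform, then
rational, then arbitrary distributions (Lemmas~B.1, B.3 and~4.4),
followed by a counting argument. We keep only the Gaussian capacity
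estimate, which we rederive.

Later papers extend the setting. \citet{JADPDT} weaken the assumption
on $P$, \citet{AH} allow general random matrices and noise, and
\citet{RHSA} work in Hilbert spaces. \citet{MWL} treat one-bit
measurements, again using a test for each ball, a transfer lemma and a
Fano variant. We do not address these extensions, and we know of no
earlier proof of Theorem~\ref{thm:main} that departs from the original
plan. \citet{JADPDT} also show that posterior sampling with the
\emph{true} prior is within a factor of two of any estimator given the
\emph{same} measurements. That fact does not yield
Theorem~\ref{thm:main}, where both the prior and the measurements
change.

Our ingredients are classical. Treating the numerator and denominator
of a posterior separately is the standard approach to posterior
contraction \citep{Schwartz, GGV}, and square roots of posterior
masses are used by \citet{Walker}. There the denominator is bounded
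through the prior mass near the truth, which in our setting would cost
$e^{O(m\eta^2/\sigma^2)}$. We use volume instead; similar volume
arguments control small mixture densities in empirical Bayes
estimation \citep{JZ}. Discarding inputs with large error probability
is the expurgation step of channel coding \citep[Section~7.7]{CT}, and
Gaussian capacity was combined with Fano's inequality for sparse
recovery by \citet{PW}.

\section{Background and Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $\cB(x, \eta)$ for a
closed ball. Logarithms are natural. For $p \in [1, \infty]$, the
distance $\cW_p(R, P)$ is the minimum of the $L^p$ norm of
$\norm{x - z}$ over couplings of $x \sim R$ and $z \sim P$; the minimum
is attained \citep{GS}. We set $\delta^{1/\infty} = 1$, also for
$\delta = 0$.

The signal, matrix and noise are always independent, and $\sigma > 0$.
Measurements are \emph{Gaussian} if $A$ has i.i.d.\ $\cN(0, 1/m)$
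entries. The density of $\cN(0, \frac{s^2}{m} I_m)$ is
\[
  \phi_s(u) = \left(\frac{m}{2\pi s^2}\right)^{m/2} e^{-m\norm{u}^2 / (2s^2)} .
\]
It integrates to one and is at least $e^{-2m} \phi_s(0)$ on
$\cB(0, 2s)$, so
\begin{equation}\label{eq:vol}
  \vol \cB(0, 2s) \leq e^{2m} / \phi_s(0).
\end{equation}
For Gaussian measurements and a fixed $v \in \R^n$, the vector
$Av + \xi$ has density $\phi_s$ with $s^2 = \sigma^2 + \norm{v}^2$.
Markov's inequality therefore gives
\begin{equation}\label{eq:tail}
  \Pr\left[\norm{Av + \xi} > 2\sqrt{\sigma^2 + \norm{v}^2}\right]
  \leq e^{-m} \E e^{\chi_m^2 / 4} = e^{-m} 2^{m/2} \leq e^{-m/2}.
\end{equation}

The lower bound uses two textbook facts \citep[Chapters~2 and~8]{CT}.
\emph{Fano's inequality:} if $J$ is uniform on $M$ values and can be
guessed from $W$ with probability at least $1/2$, then
$I(J; W) \geq \frac12 \log M - \log 2$. \emph{Maximum entropy:} a
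random vector $Y \in \R^m$ with a density has
$h(Y) \leq \frac m2 \log(2\pi e \E\norm{Y}^2 / m)$, with equality for a
centered isotropic Gaussian.

\section{Upper Bound}\label{sec:upper}

In this section $x^* \sim R$, the measurements are Gaussian, and
$\xhat \sim P(\cdot \mid A, y)$. Fix $d > 0$, and let $D$ be the event
$\norm{x^* - \xhat} \geq d$. Define
\[
  Z_A(u) = \int \phi_\sigma(u - Aw) \, dP(w) > 0, \qquad
  F = \int_{\norm{w - x^*} \geq d} \phi_\sigma(y - Aw) \, dP(w).
\]
By Bayes' formula, the probability of $D$ over the draw of $\xhat$ is
$F / Z_A(y)$. This ratio lies in $[0, 1]$, so it is at most its square
root. Hence, for any event $T$ determined before $\xhat$ is drawn,
Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
  \Pr[D \cap T]^2
  \leq \left(\E\left[\one_T \sqrt{F / Z_A(y)}\right]\right)^2
  \leq \E[F] \cdot \E\left[\frac{\one_T}{Z_A(y)}\right].
\end{equation}
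It remains to bound the two factors.

\subsection{Matched Case}

The first factor is small for any $P$ and $R$, because a distant
candidate $w$ leaves a widely spread residual $y - Aw$.

\begin{lemma}[Numerator]\label{lem:num}
  $\E[F] \leq \phi_d(0)$.
\end{lemma}

The second factor is easiest to understand when $P = R$. Then $Z_A$ is
the density of $y$ given $A$, so for any set $U$,
\[
  \E\left[\frac{\one_{y \in U}}{Z_A(y)} \;\middle|\; A\right]
  = \int_U \frac{Z_A(u)}{Z_A(u)} \, du = \vol(U).
\]
If $x^*$ lies in one of $N$ balls of radius $\eta$, then
by~\eqref{eq:tail} $y$ usually lies in one of $N$ balls of radius
$2(\eta + \sigma)$. Take $U$ to be their union and $T = \{y \in U\}$.
By~\eqref{eq:vol}, the right side of~\eqref{eq:cs} is at most
$N (e^2 (\eta + \sigma) / d)^m$. This is exponentially small once $d$
is a large multiple of $N^{1/m} (\eta + \sigma)$.

\subsection{Going beyond a matched prior}

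When $P \neq R$, the density of $y$ is no longer $Z_A$. The
cancellation survives, at a cost of $e^{O(m)}$, on the event that $y$
is close to the image of a coupled sample from $P$.

\begin{lemma}[Denominator]\label{lem:den}
  Let $z \sim P$ be coupled with $x^*$, the pair being independent of
  $(A, \xi)$. Let $U_A \subseteq \R^m$ depend measurably on $A$ alone,
  let $t > 0$, and let
  $T = \{y \in U_A, \ \norm{y - Az} \leq t\sigma\}$. Then
  \[
    \E\left[\frac{\one_T}{Z_A(y)} \;\middle|\; A\right]
    \leq e^{t^2 m / 2} \vol(U_A).
  \]
\end{lemma}

Multiplying $d$ by a constant absorbs this cost, and we obtain the
general upper bound.

\begin{theorem}[Upper bound]\label{thm:upper}
  Let $\eta, \sigma > 0$, $\kappa \geq 0$, $\delta \in [0, 1)$ and
  $p \in [1, \infty]$. Let $R, P$ be distributions on $\R^n$ with
  $\cW_p(R, P) \leq \kappa \sigma \delta^{1/p}$ and
  $N := \min\{\cov_{\eta, \delta}(R), \cov_{\eta, \delta}(P)\} < \infty$.
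  Take any number $m \geq 1$ of Gaussian measurements of $x^* \sim R$
  with noise level $\sigma$, let $\xhat \sim P(\cdot \mid A, y)$, and put
  \[
    d = e^{5 + 2\kappa^2} N^{1/m} \big(\eta + (1 + \kappa)\sigma\big).
  \]
  Then $\Pr[\norm{x^* - \xhat} \geq d] \leq 2\delta + 3e^{-m/2}$.
  Moreover, with probability at least $1 - e^{-m/4}$ over $(A, \xi)$,
  \[
    \Pr\big[\norm{x^* - \xhat} \geq d \;\big|\; A, \xi\big]
    \leq 2\delta + 2e^{-m/8}.
  \]
\end{theorem}

For $\kappa = O(1)$ and $m \gtrsim \log N$ we have
$d = O(\eta + \sigma)$, which is Theorem~3.4 of \citet{JKDP}. No
relation between $\eta$ and $\sigma$ is required. We have not
optimized the constant; the one in their proof also grows
exponentially in $\kappa^2$. The two lemmas and the theorem are proved
in Appendix~\ref{app:upper}.

\section{Lower Bound}\label{sec:lower}

We have seen that a small cover makes recovery possible. We now show
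that any successful algorithm yields a small cover.

\begin{theorem}[Lower bound]\label{thm:lower}
  Let $R$ be supported on $\cB(x_0, r) \subset \R^n$. Let
  $A \in \R^{m \times n}$ be fixed or random, with
  $\E\norm{Av}^2 \leq S\sigma^2$ whenever $\norm{v} \leq r$. Suppose
  that a possibly randomized algorithm, given $A$ and measurements $y$
  of $x^* \sim R$ with noise level $\sigma$, achieves
  $\norm{x^* - \xhat} \leq \eta$ with probability at least
  $1 - \delta > 1/2$. Then
  \[
    \cov_{2\eta, 2\delta}(R) \leq 4 (1 + S)^m .
  \]
  One can take $S = m r^2 \norm{A}_\infty^2 / \sigma^2$ for fixed $A$,
  and $S = r^2 / \sigma^2$ for Gaussian $A$.
\end{theorem}

In other words,
$m \log(1 + S) \geq \log \cov_{2\eta, 2\delta}(R) - \log 4$. This
implies both parts of Theorem~4.1 of \citet{JKDP}, which for accuracy
$\eta$ and $\delta < 0.1$ gives
\[
  m \log(1 + S) \geq 0.15 \big(\log \cov_{3\eta, 4\delta}(R) + \log 6\delta - O(1)\big).
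\]
The $\log 6\delta$ loss disappears, along with the discretization,
because we never apply Fano's inequality to $R$ itself. We use $R$
only to find a large set of recoverable signals, and then choose our
own input distribution on that set. The proof is in
Appendix~\ref{app:lower}.

\paragraph{The norm $\norm{A}_\infty$.}
\citet{JKDP} use this symbol as a bound on the $\ell_2$ norms of the
rows (see the proof of their Lemma~4.2), and we follow them. Our
results then also hold for the $\ell_\infty$ operator norm, which is
at least as large. The symbol cannot mean the largest entry. To see
this, take $m = \sigma = 1$, let $A$ be the all-ones row, and let $R$
be uniform on disjointly supported vectors $x_1, \dots, x_M$, where
$x_j$ has $j^2$ nonzero entries, all equal to $r/j$. Then
$\norm{x_j} = r$ and $Ax_j = rj$, so for a large constant $r$,
rounding recovers $x^*$ with probability $1 - \delta$ for every $M$.
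But the $x_j$ are $\sqrt2\, r$ apart, so by Theorem~\ref{thm:lower}
the number of Gaussian measurements needed grows with $M$.

\section{Conclusion}

The instance optimality of posterior sampling follows from a density
bound, a volume bound and a packing argument. The proof also gives an
error bound for every number of measurements, and removes the additive
$\log(1/\delta)$ loss from the lower bound.

Lemma~\ref{lem:num} relies on $Av + \xi$ having a small density when
$\norm{v}$ is large, which can fail for discrete or subsampled
matrices. It would be interesting to find an equally short argument
for the general ensembles of \citet{AH}.

\begin{thebibliography}{12}

\bibitem[Adcock and Huang(2025)]{AH}
B.~Adcock and N.~Huang.
How many measurements are enough? Bayesian recovery in inverse
problems with general distributions. arXiv:2505.10630, 2025.

\bibitem[Cover and Thomas(2006)]{CT}
T.~M. Cover and J.~A. Thomas.
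\emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem[Ghosal et~al.(2000)]{GGV}
S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart.
Convergence rates of posterior distributions.
\emph{Annals of Statistics}, 28(2):500--531, 2000.

\bibitem[Givens and Shortt(1984)]{GS}
C.~R. Givens and R.~M. Shortt.
A class of Wasserstein metrics for probability distributions.
\emph{Michigan Mathematical Journal}, 31(2):231--240, 1984.

\bibitem[Jalal et~al.(2021a)]{JKDP}
A.~Jalal, S.~Karmalkar, A.~G. Dimakis, and E.~Price.
Instance-optimal compressed sensing via posterior sampling.
In \emph{ICML}, PMLR 139:4709--4720, 2021. arXiv:2106.11438.

\bibitem[Jalal et~al.(2021b)]{JADPDT}
A.~Jalal, M.~Arvinte, G.~Daras, E.~Price, A.~G. Dimakis, and J.~I. Tamir.
Robust compressed sensing MRI with deep generative priors.
In \emph{NeurIPS}, 2021. arXiv:2108.01368.

\bibitem[Jiang and Zhang(2009)]{JZ}
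W.~Jiang and C.-H. Zhang.
General maximum likelihood empirical Bayes estimation of normal means.
\emph{Annals of Statistics}, 37(4):1647--1684, 2009.

\bibitem[Ma et~al.(2026)]{MWL}
J.~Ma, Y.~Wu, and Z.~Liu.
Recovery guarantees for posterior sampling of one-bit compressed
sensing. arXiv:2610.11834, 2026.

\bibitem[Price and Woodruff(2011)]{PW}
E.~Price and D.~P. Woodruff.
$(1+\varepsilon)$-approximate sparse recovery. In \emph{FOCS}, 2011.

\bibitem[Rowbottom et~al.(2026)]{RHSA}
J.~Rowbottom, N.~Huang, C.-B. Sch\"onlieb, and B.~Adcock.
Christoffel-DPS: Optimal sensor placement in diffusion posterior
sampling for arbitrary distributions. arXiv:2605.06861, 2026.

\bibitem[Schwartz(1965)]{Schwartz}
L.~Schwartz. On Bayes procedures.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte
Gebiete}, 4:10--26, 1965.

\bibitem[Walker(2004)]{Walker}
S.~Walker. New approaches to Bayesian consistency.
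\emph{Annals of Statistics}, 32(5):2028--2043, 2004.

\end{thebibliography}

\appendix

\section{Upper Bound Proofs}\label{app:upper}

All integrands below are nonnegative, so we exchange integrals freely.

\subsection{Proof of Lemma~\ref{lem:num}}

\begin{proof}
  Fix $x^*$ and $w$ with $\norm{x^* - w} \geq d$. Over the randomness
  of $(A, \xi)$, the vector $y - Aw = A(x^* - w) + \xi$ has density
  $\phi_s$ for some $s \geq d$, and $\phi_s \leq \phi_d(0)$
  everywhere. Hence
  \[
    \E_{A, \xi} \phi_\sigma(y - Aw)
    = \int \phi_\sigma(u) \phi_s(u) \, du \leq \phi_d(0).
  \]
  Integrate over such $w$ with respect to $P$, and then over $x^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:den}}

\begin{proof}
  Given $(A, x^*, z)$, the density of $y$ at $u$ is
  $\phi_\sigma(u - Ax^*)$. Whenever $\norm{u - Az} \leq t\sigma$,
  \[
    \phi_\sigma(u - Ax^*) \leq \phi_\sigma(0)
    \leq e^{t^2 m / 2} \phi_\sigma(u - Az).
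  \]
  Since $z \sim P$ is independent of $A$, we have
  $\E_z \phi_\sigma(u - Az) = Z_A(u)$. Therefore
  \[
    \E\left[\frac{\one_T}{Z_A(y)} \;\middle|\; A\right]
    \leq e^{t^2 m / 2} \int_{U_A} \frac{\E_z \phi_\sigma(u - Az)}{Z_A(u)} \, du
    = e^{t^2 m / 2} \vol(U_A). \qedhere
  \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
  Let $(x^*, z)$ be an optimal coupling of $R$ and $P$, independent of
  $(A, \xi)$. Then $\Pr[\norm{x^* - z} > \kappa\sigma] \leq \delta$,
  by Markov's inequality (or trivially, if $p = \infty$ or
  $\cW_p = 0$). Let $C$ be the set of $N$ centers of an
  $(\eta, \delta)$-cover of $R$ or of $P$. In either case, the event
  \[
    G = \Big\{ \norm{x^* - z} \leq \kappa\sigma, \quad
    \min_{c \in C} \norm{x^* - c} \leq \eta + \kappa\sigma \Big\}
  \]
  has probability at least $1 - 2\delta$. Let $T$ be the event of
  Lemma~\ref{lem:den}, with
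  \[
    t = 2\sqrt{1 + \kappa^2}, \qquad
    U_A = \bigcup_{c \in C} \cB(Ac, 2s), \qquad
    s = \eta + (1 + \kappa)\sigma .
  \]
  Fix $(x^*, z)$ satisfying $G$, and let $c$ be a center nearest to
  $x^*$. By~\eqref{eq:tail} with $v = x^* - z$ and with $v = x^* - c$,
  each of $\norm{y - Az} \leq t\sigma$ and $\norm{y - Ac} \leq 2s$
  fails with probability at most $e^{-m/2}$. So
  $\Pr[G \setminus T] \leq 2e^{-m/2}$.

  On the other hand, \eqref{eq:cs}, the two lemmas and~\eqref{eq:vol}
  give
  \[
    \Pr[D \cap T]^2
    \leq \phi_d(0) \cdot e^{2(1 + \kappa^2) m} \cdot \frac{N e^{2m}}{\phi_s(0)}
    = N \left(\frac{e^{4 + 2\kappa^2} s}{d}\right)^m = e^{-m}.
  \]
  Thus $\Pr[D \cap G] \leq 3e^{-m/2}$, and adding
  $\Pr[G^c] \leq 2\delta$ proves the first claim.

  For the second, let $q = \Pr[D \cap G \mid A, \xi] \in [0, 1]$. By
  Markov's inequality, with probability at least $1 - e^{-m/4}$ we
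  have $q \leq 3e^{-m/4}$, and hence $q \leq \sqrt{q} \leq 2e^{-m/8}$.
  Finally $\Pr[G^c \mid A, \xi] \leq 2\delta$, because $G$ is
  independent of $(A, \xi)$.
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
  Let $K$ be the set of $x \in \cB(x_0, r)$ such that the algorithm,
  run on $(A, Ax + \xi)$, lands within $\eta$ of $x$ with probability
  at least $1/2$. By Markov's inequality, $R(K) \geq 1 - 2\delta$.

  Let $x_1, \dots, x_M \in K$ have pairwise distances greater than
  $2\eta$. Draw $J$ uniformly from $\{1, \dots, M\}$, independently of
  $(A, \xi)$, and run the algorithm on $y = Ax_J + \xi$. Rounding its
  output to the nearest $x_j$ recovers $J$ with probability at least
  $1/2$. The vector $Y = y - Ax_0$ has
  $\E\norm{Y}^2 \leq (1 + S)\sigma^2$, so Fano's inequality and the
  maximum entropy bound give
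  \[
    \tfrac12 \log M - \log 2
    \leq I(J; A, y) = h(Y \mid A) - h(\xi)
    \leq h(Y) - h(\xi) \leq \tfrac m2 \log(1 + S).
  \]
  Hence $M \leq 4(1 + S)^m$. Choose such a family with $M$ as large as
  possible. Every point of $K$ is then within $2\eta$ of some $x_j$,
  so $\cov_{2\eta, 2\delta}(R) \leq M \leq 4(1 + S)^m$.

  The stated values of $S$ follow from
  $\norm{Av}^2 \leq m \norm{A}_\infty^2 \norm{v}^2$ for fixed $A$, and
  $\E\norm{Av}^2 = \norm{v}^2$ for Gaussian $A$.
\end{proof}

\end{document}
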